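# THE VARIANCES AT WHICH ONE ESTIMATOR OF A MULTIVARIATE NORMAL MEAN CAN BE ADMISSIBLE AND MINIMAX

Claude

*Autonomous unpublished manuscript*

*A fixed function of a normal vector $X$ is used to estimate its mean under invariant quadratic loss. We determine the sets of covariance matrices for which one such estimator can be both admissible and minimax at every member of the set.*

**0. Summary.** Suppose first that the $p$-variate normal vector $X$ has covariance $\sigma^2I$. A function of $X$ which is an admissible estimator of the mean at two values of $\sigma^2$ with irrational ratio must be affine. For $p\ge3$, a nonempty set $V$ is the set of variances at which some estimator is admissible and minimax if and only if $V$ is finite, its ratios are rational, and $\max V\le2\min V$. For fixed $p\ge 3$, the largest saving of risk available to estimators admissible and minimax throughout such a set is of exact order $N^{-1}\log(1+N)$. Here $N$ is the largest of the coprime integers proportional to the reciprocals of the variances. For an arbitrary set of nonsingular covariance matrices we give a necessary and sufficient condition for a common admissible minimax estimator to exist.

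**1. Introduction.** We observe $X\sim N_p(\xi,\Sigma)$, with $\Sigma$ nonsingular, and estimate $\xi$ under the loss

$$L(\hat\xi,\xi)=(\hat\xi-\xi)'\Sigma^{-1}(\hat\xi-\xi).\tag{1.1}$$

An estimator is a Borel function $\delta$ of $X$, and estimators which agree almost everywhere are identified. We call $\delta$ admissible, or minimax, *at* $\Sigma$ if it has that property in the problem where the covariance is known to be $\Sigma$. Minimaxity means that the risk never exceeds $p$. When $\Sigma=\sigma^2I$ we speak of the variance $\sigma^2$, or of the precision $\tau=\sigma^{-2}$.

By Stein [14], $X$ is inadmissible for $p\ge3$. Admissible minimax estimators were found by Strawderman [16] for $p\ge5$ and by Alam [1] for all $p\ge3$. Alam's estimator for the variance $\sigma_0^2$ is

$$\eta(X)=\frac{2\nu}{p}\,\frac{M(\nu+1,\ p/2+1,\ \|X\|^2/2\sigma_0^2)}{M(\nu,\ p/2,\ \|X\|^2/2\sigma_0^2)}\,X,\tag{1.2}$$

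where $M$ is Kummer's function and $\nu$ lies in a certain interval just below 1. Later families include those of Berger [2], of Fourdrinier, Strawderman and Wells [7], and of Bhagwat, Strawderman and George [3]. All of these assume a known covariance, and we ask how far that assumption can be relaxed.

Either property alone can survive an error in the variance. The James–Stein estimator computed for $\sigma_0^2$ is minimax at every $\sigma^2\ge\sigma_0^2/2$. The admissible linear estimators of Cohen [5] are admissible at every variance. We shall see that the two properties together are subject to strict arithmetic limits.

The closest earlier work known to us is that of Maruyama and Iwasaki [12]. They studied one estimator, the uniform-prior Bayes estimator of a positive univariate mean, under a misspecified variance. They found that it almost always loses its admissibility, and the special role of integer variance ratios appears already in their example. Analyticity was used to disprove admissibility by Brown [4] and by Strawderman and Cohen [17]. Maruyama and Strawderman [13] treat a different problem, in which $\sigma$ is a parameter and an independent estimate of it is observed.

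A *mixture at* $\Sigma$ is an everywhere finite convolution $m$ of the $N(0,\Sigma)$ density with a nonzero positive measure. The estimator $x+\Sigma\nabla\log m(x)$ is then *generalized Bayes at* $\Sigma$. Let $B(\delta)$ be the set of precisions at which $\delta$ is generalized Bayes. By [4], it contains every precision at which $\delta$ is admissible. A *numerical semigroup* will mean a set of positive integers which is closed under addition and contains all large integers. Our first theorem places no growth or symmetry condition on $\delta$.

**THEOREM 1.1.** *Let $p\ge1$. If $\delta$ is not affine and is admissible at some variance, then $B(\delta)=\tau_0S$ for some $\tau_0>0$ and some numerical semigroup $S$. In particular, an estimator which is admissible at two variances with irrational ratio is affine.*

*Conversely, for every such $\tau_0$ and $S$ there is an estimator, with bounded risk at each variance, which is admissible at the precisions in $\tau_0S$ and at no others.*

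**THEOREM 1.2.** *Let $p\ge3$ and let $V$ be a nonempty set of positive numbers. The following are equivalent.*

(i) *Some estimator is admissible and minimax at every variance in $V$.*

(ii) *For some estimator, $V$ is exactly the set of variances at which it is both admissible and minimax.*

(iii) *$V$ is finite, the ratios of its elements are rational, and $\max V\le2\min V$.*

If $V$ satisfies (iii), the reciprocals of its elements are proportional to a unique set $T$ of positive integers with greatest common divisor 1. Put $N=\max T$. Thus $N=3$ for $V=\{1,\,1.5\}$, and $N=1001$ for $V=\{1,\,1.001\}$. This integer governs how much can be gained over $X$.

**THEOREM 1.3.** *Let $p\ge3$ and let $V$ satisfy* (iii). *If $\delta$ is admissible and minimax at every variance in $V$, then at each of these variances its risk $R$ satisfies*

$$\sup_\xi\,\{p-R(\xi)\}\le C\,\frac{p^2}{N}\log\Big(e+\frac Np\Big),\tag{1.3}$$

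*where $C$ is an absolute constant. There is such an estimator for which, at each variance in $V$,*

$$p-R(0)\ge c_p\,\frac{\log(1+N)}{N},\tag{1.4}$$

*where $c_p>0$ depends only on $p$.*

Now let $\mathcal C$ be any nonempty set of positive definite matrices. The loss (1.1) is invariant under linear transformations, so we may assume that $I\in\mathcal C$. A *joint eigenspace* is a maximal nonzero subspace on which each $\Sigma\in\mathcal C$ acts as a scalar. Let $E_1,\dots,E_l$ $(l\ge0)$ be those joint eigenspaces which have dimension $p_j\ge3$ and on which the eigenvalues $v_j(\Sigma)$, $\Sigma\in\mathcal C$, form a finite set of rational numbers. Let $\underline v_j$ be the least of these eigenvalues, and put

$$d_j(\Sigma)=p_j-2(p_j-2)\frac{\underline v_j}{v_j(\Sigma)},\qquad D(\Sigma)=p-\sum_{j=1}^lp_j+\sum_{j=1}^l\max\{d_j(\Sigma),0\}.\tag{1.5}$$

Let $k(\Sigma)$ be the number of $j$ with $d_j(\Sigma)=0$.

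**THEOREM 1.4.** *Let $p\ge1$ and $I\in\mathcal C$. An estimator which is admissible and minimax at every $\Sigma\in\mathcal C$ exists if and only if each $\Sigma\in\mathcal C$ satisfies*

$$D(\Sigma)<2,\qquad\text{or}\qquad D(\Sigma)=2\ \text{ and }\ k(\Sigma)\le1.\tag{1.6}$$

*In that case one is obtained by using* (1.2) *on each $E_j$, with suitable $\sigma_0$ and $\nu\ge1$, and leaving the remaining coordinates of $X$ unchanged.*

For example, let $\mathcal C=\{I,\Sigma\}$ and $p\ge3$. If no eigenvalue of $\Sigma$ has multiplicity three or more, there is no common admissible minimax estimator, however close $\Sigma$ is to $I$. If $\Sigma=\operatorname{diag}(2I_2,I_4,\lambda I_6)$ with $1<\lambda<2$, there is one exactly when $\lambda$ is rational and less than $4/3$.

These theorems concern exact admissibility. We do not estimate the size of the improvement that is possible where admissibility fails. Section 2 proves the necessary conditions and (1.3), and Section 3 constructs the estimators.

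**2. Main results.** The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means that a ratio lies between two such constants. An estimator $\delta(x)$ has the same properties at variance $\sigma^2$ as $b\,\delta(x/b)$ has at $b^2\sigma^2$. We may therefore rescale all variances by a common factor.

Call a positive continuous function $m$ on $\mathbb R^p$ *recurrent* if, for every compact set, the infimum of $\int\|\nabla h\|^2m\,dx$ over compactly supported Lipschitz functions $h$ which are at least 1 on that set is zero. Recurrence is unaffected by linear changes of coordinates, and it passes from $m$ to any positive continuous $m_1\le Cm$. We use the following result from [4], Sections 3–5.

**BROWN'S THEOREM.** *If $\delta$ is admissible at $\Sigma$, then $\delta(x)=x+\Sigma\nabla\log m(x)$ for a recurrent mixture $m$ at $\Sigma$. The converse holds when $\delta(x)-x$ is bounded.*

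Three lemmas are stated and proved at the end of this section. A special case of Lemma 2.3 is that

$$(1+\|x\|)^{-\beta}\ \text{ is recurrent if and only if }\ \beta\ge p-2.\tag{2.1}$$

If $\delta$ is generalized Bayes at some precision, we write

$$\delta(x)=x+\nabla f(x)=\nabla\psi(x),\qquad\psi(x)=\tfrac12\|x\|^2+f(x).$$

Then $\tau\in B(\delta)$ if and only if $e^{\tau f}$ is a mixture at precision $\tau$. On expanding the square in the normal density, this becomes the condition that

$$e^{\tau\psi(x)}=\int e^{x'\theta}\,\mu(d\theta)\quad\text{for all }x\tag{2.2}$$

for some positive measure $\mu$. In particular $\psi$ is smooth and convex.

A product of Laplace transforms is a Laplace transform. Hence a product of mixtures at precisions $\tau_1$ and $\tau_2$ is a mixture at precision $\tau_1+\tau_2$, and $B(\delta)$ is closed under addition. (Up to scale, $B(\delta)$ is the index set of an exponential dispersion model [9].) Since the constant 1 is a mixture at every precision, a mixture at one precision is also a mixture at all larger ones.

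If $f$ has bounded first and second derivatives, Stein's identity [15] gives the risk at precision $\tau$ as

$$R(\xi)=p+E_\xi\,Q_\tau f(X),\qquad Q_\tau f=2\Delta f+\tau\|\nabla f\|^2.\tag{2.3}$$

*Proof of the first part of Theorem 1.1.* Let $\delta$ be admissible at precision $\tau$, so that $m=e^{\tau f}$ is recurrent. We begin with Brown's test along rays. For a unit vector $u$ put

$$J(u)=\int_1^\infty\frac{dr}{r^{p-1}m(ru)}.$$

If $h$ is Lipschitz, compactly supported and at least 1 on the unit ball, the Schwarz inequality gives

$$1\le J(u)\int_1^\infty\|\nabla h(ru)\|^2m(ru)\,r^{p-1}dr.$$

Thus $\int J(u)^{-1}du\le\int\|\nabla h\|^2m\,dx$, where $du$ is surface measure (counting measure if $p=1$). By recurrence, $J(u)=J(-u)=\infty$ for almost every $u$. For such $u$ we have $m(su)\le s^2$, and hence $\psi(su)\le s^2$, along a sequence tending to $+\infty$ and along one tending to $-\infty$.

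Suppose that $s\mapsto\psi(su)$ were a polynomial of degree at most 2 for all these $u$. Then $\psi$ would agree on a dense set with its second order Taylor polynomial at 0, and $\delta$ would be affine. So Lemma 2.1 applies to some $u$, and gives $\rho>0$ such that $\rho B(\delta)$ consists of positive integers. This set is closed under addition. After division by its greatest common divisor it is a numerical semigroup. ∎

The same conclusion holds if $\xi$ is restricted to any nonempty subset of $\mathbb R^p$, the estimates being unrestricted. Indeed, by strict convexity of the loss, an estimator admissible on the subset is admissible on $\mathbb R^p$.

*Proof that* (i) *implies* (iii) *in Theorem 1.2.* The only affine minimax estimator is $X$, which is inadmissible. So $\delta$ is not affine, and by Theorem 1.1 the precisions in question are integer multiples of some $\tau_0$. Let $\tau_1,\tau_2$ be two of them. Minimaxity at $\tau_2$ and Lemma 2.2 give

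$$e^{\tau_1f(x)}\ge c\,(1+\|x\|)^{-2(p-2)\tau_1/\tau_2}.$$

The left side is recurrent, so (2.1) yields $\tau_2\le2\tau_1$. This also shows that $V$ is finite. ∎

*Proof of* (1.3). All constants in this proof are absolute. Rescale so that the precisions form the set $T$, and put $\beta=p/N$. Since $p-R\le p$, we may assume $\beta\le1/9$. Let

$$K=\max\{\beta,\ \sup\|\nabla f\|\},\qquad W=\{\log(1/\beta)\}^{1/2}>1.$$

Lemma 2.2 gives $K\le3\beta^{1/2}$. Hence $e^{-W^2}\le K\le1$ and $KW\le2$.

Fix $x$ and a unit vector $u$, and put $h(s)=\exp\{f(x+su)-f(x)\}$. By (2.2), for each $n\in T$ the function $h^n$ extends to an entire function whose modulus at $s+it$ is at most $h(s)^ne^{nt^2/2}$. Since 1 is an integer combination of the elements of $T$, the function $h$ has a meromorphic extension. Since $h^N$ is entire, so is $h$, and

$$|h(s+it)|\le e^{K|s|+t^2/2}.$$

On the segment $[-W,W]$ we have $|h'|\le Ke^{KW}\le e^2K$. On the disc $|z|\le W$, Cauchy's estimate with radius 1 gives $|h'|\le e^{4W^2}\le Ke^{5W^2}$. In either half of this disc, the harmonic measure of the semicircle at $z$ is

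$$\frac2\pi\Big|\arg\frac{W+z}{W-z}\Big|\le\frac{2|z|}{W}.$$

As $\log|h'|$ is subharmonic, it follows that $|h'(z)|\le e^{12}K$ for $|z|\le1/W$. A second use of Cauchy's estimate gives $|h''(0)|\le e^{12}KW$. The second derivative of $f$ at $x$ in the direction $u$ is $h''(0)-h'(0)^2$. Therefore the supremum $H$ of the operator norm of the Hessian of $f$ satisfies

$$H\le CKW,\tag{2.4}$$

and in particular $H\le C$.

Now (2.3) applies, and minimaxity at precision $N$ gives $E_\xi\|\nabla f(X)\|^2\le2\beta H$. Since $E_\xi\|X-\xi\|^2=\beta$,

$$\|\nabla f(\xi)\|\le(2\beta H)^{1/2}+H\beta^{1/2}\le C(\beta KW)^{1/2}.$$

Hence $K\le C\beta W$, and (2.4) gives $H\le C\beta W^2$. By (2.3), $p-R\le2pH$ at every precision, which proves (1.3). ∎

*Proof of necessity in Theorem 1.4.* Let $\delta=x+\nabla f$ be admissible and minimax throughout $\mathcal C$. For each $\Sigma\in\mathcal C$ we have $\Sigma^{-1}\nabla f=\nabla\log m_\Sigma$ with $m_\Sigma$ recurrent. The Jacobian of this field is symmetric, so the Hessian of $f$ commutes with $\Sigma$. The Hessian therefore preserves each joint eigenspace. These spaces are mutually orthogonal, and the Hessian also preserves the orthogonal complement $E_0$ of their sum. It follows that $f$ is a sum of functions of the separate components of $x$ in the joint eigenspaces and in $E_0$.

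We claim that the summand on $E_0$ is quadratic. Let $A_x(u,v,w)$ be the third derivative of $f$ at $x$, a symmetric trilinear form. Differentiating the commutation relation shows that any $\Sigma\in\mathcal C$ can be moved from one argument of $A_x$ to another. Thus

$$A_x(\Sigma_1\Sigma_2u,v,w)=A_x(u,\Sigma_1v,\Sigma_2w)=A_x(\Sigma_2\Sigma_1u,v,w).$$

The subspace $Z=\{u:A_x(u,\cdot,\cdot)=0\text{ for all }x\}$ is therefore invariant under $\mathcal C$ and contains the range of every commutator $\Sigma_1\Sigma_2-\Sigma_2\Sigma_1$. The members of $\mathcal C$ then commute on the invariant subspace $Z^\perp$, which is consequently spanned by joint eigenvectors. Hence $E_0\subset Z$, proving the claim.

The risk of $\delta$ is the sum of the risks of its components. Each of these depends only on the corresponding component of $\xi$, and has supremum at least the dimension of that component. So every component of $\delta$ is minimax throughout $\mathcal C$. Every component is also admissible, since an improvement on it would improve $\delta$.

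The component on $E_0$ is affine and minimax, so it is the identity. So is the component on any joint eigenspace of dimension at most 2, by Lemma 2.2. Every other joint eigenspace is one of $E_1,\dots,E_l$, by the part of Theorem 1.2 already proved. Thus $f=\sum_{j=1}^lf_j(x_j)$ up to a constant, where $x_j$ is the component of $x$ in $E_j$. Lemma 2.2, applied to $f_j$ at variance $\underline v_j$, gives

$$m_\Sigma(x)=C\prod_{j=1}^le^{f_j(x_j)/v_j(\Sigma)}\ \ge\ c\prod_{j=1}^l(1+\|x_j\|)^{d_j(\Sigma)-p_j}.\tag{2.5}$$

The right side is therefore recurrent on $\mathbb R^p$. Apply Lemma 2.3, treating the remaining $p-\sum p_j$ coordinates, if there are any, as one more factor with $d$ equal to its dimension. This gives (1.6). ∎

It remains to prove the lemmas. The first contains a form of Ostrovskii's extension of the Marcinkiewicz theorem (see [10]), and its reflection argument is of the kind used by Eremenko and Fryntov [6]. We give the proof because our growth bound holds only along two unrelated sequences.

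**LEMMA 2.1.** *Let $\delta=\nabla\psi$ be generalized Bayes at some precision, and let $\Psi(s)=\psi(su)$ for a unit vector $u$. Suppose that $\Psi(s)\le s^2$ along a sequence tending to $+\infty$ and along one tending to $-\infty$, and that $\Psi$ is not a polynomial of degree at most 2. Then $\Psi'$ extends to a meromorphic function with at least one pole. If $\rho$ is the residue at a pole, then $\tau\rho$ is a positive integer for every $\tau\in B(\delta)$.*

PROOF. For $\tau\in B(\delta)$ and $\mu$ as in (2.2), the function $\ell(z)=\int e^{zu'\theta}\mu(d\theta)$ is entire, $|\ell(s+it)|\le\ell(s)$, and $\tau\Psi'=\ell'/\ell$. So $\tau\rho$ is the order of a zero of $\ell$.

Suppose that there is no pole. Then $\Psi$ is entire, and $P(s,t)=\operatorname{Re}\Psi(s+it)$ is harmonic, even in $t$, and at most $\Psi(s)$. By the hypothesis and convexity, there are $s_i\to+\infty$ with $|\Psi|\le4s_i^2$ on $[0,2s_i]$. Harnack's inequality for $4s_i^2-P$ gives $|P|\le20s_i^2$ on the disc $|z-s_i|\le s_i/2$. The corresponding bound holds about points $\tilde s_i\to-\infty$.

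Fix $b>0$ and consider, for $0\le t\le b$, the harmonic function

$$w(s,t)=P(s,b-t)-P(s,b+t).$$

It vanishes at $t=0$ and is nonnegative at $t=b$. For $\epsilon>0$ and large $i$, the harmonic function $w+\epsilon\cosh(s/b)\cos(t/b)$ is positive on the whole boundary of $[\tilde s_i,s_i]\times[0,b]$, hence also inside. Letting $i\to\infty$ and then $\epsilon\to0$ gives $w\ge0$. Therefore

$$2\operatorname{Im}\Psi'(s+ib)=\partial_tw(s,0)\ge0.$$

Write $\Psi'(z)=\sum a_nz^n$, with $a_n$ real. For $n\ge1$,

$$a_nr^n=\frac2\pi\int_0^\pi\operatorname{Im}\Psi'(re^{i\vartheta})\sin n\vartheta\,d\vartheta.$$

Since $|\sin n\vartheta|\le n\sin\vartheta$ on $[0,\pi]$, we get $|a_n|r^n\le na_1r$ for all $r>0$. Hence $a_n=0$ for $n\ge2$, contrary to hypothesis. ∎

**LEMMA 2.2.** *Let $\delta=x+\nabla f$ be generalized Bayes at some precision and minimax at precision $\tau$. Then $\|\nabla f\|\le3(p/\tau)^{1/2}$. If $p\le2$, then $\delta(x)=x$. If $p\ge3$, then $e^{\tau f(x)/2}\ge c(1+\|x\|)^{2-p}$.*

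PROOF. Put $r=(p/\tau)^{1/2}$, fix $x$ and a unit vector $u$, and take $\xi=x+ru$. Convexity of $\psi$ gives $(\delta(X)-\delta(x))'(X-x)\ge0$. Minimaxity gives $E_\xi\|\delta(X)-x\|^2\le4r^2$. Hence

$$r\,u'\nabla f(x)\le E_\xi(\delta(X)-x)'(X-x)\le2r\cdot\sqrt2\,r,$$

which proves the first assertion.

Let $\bar f(\xi)=E_\xi f(X)$. Then $\bar f-f$ is bounded, $\nabla\bar f=E_\xi\nabla f(X)$, and $\Delta\bar f=\tau E_\xi(X-\xi)'\nabla f(X)$. Therefore

$$0\ge R(\xi)-p=2\Delta\bar f(\xi)+\tau E_\xi\|\nabla f(X)\|^2\ge Q_\tau\bar f(\xi).$$

This says that the positive function $e^{\tau\bar f/2}$ is superharmonic. For $p\le2$ it is then constant, and the display forces $\nabla f=0$. For $p\ge3$, the minimum principle shows that it is at least $c\|\xi\|^{2-p}$ outside the unit ball. ∎

The last lemma is a calculation for products of the type studied by Johnstone and Lalley [8].

**LEMMA 2.3.** *Let $x=(x_1,\dots,x_l)$ with $x_j\in\mathbb R^{p_j}$, $p_j\ge1$, and let $m(x)=\prod_j(1+\|x_j\|)^{d_j-p_j}$ with $d_j$ real. Put $D=\sum_j\max(d_j,0)$, and let $k$ be the number of $j$ with $d_j=0$. Then $m$ is recurrent if and only if $D<2$, or $D=2$ and $k\le1$.*

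PROOF. Put $A(t)=t^D(\log t)^k$ and $|x|=\max_j\|x_j\|$. The stated condition is equivalent to the divergence of $\sum_{i\ge1}4^i/A(2^i)$, and also to that of $\int_2^\infty t\,dt/A(t)$.

Suppose that it holds. For $t\ge2$, the integral of $m$ over $\{|x|\le2t\}$ is at most $CA(t)$. Let $h$ be the function of $|x|$ which equals 1 for $|x|\le2^{i_0}$ and falls linearly by $b_i$ on $[2^i,2^{i+1}]$ for $i_0\le i\le i_1$, where the $b_i$ are proportional to $4^i/A(2^i)$ and sum to 1. Then

$$\int\|\nabla h\|^2m\,dx\le C\Big\{\sum_{i=i_0}^{i_1}4^i/A(2^i)\Big\}^{-1}\to0\qquad(i_1\to\infty).$$

Suppose that it fails. Some $d_j$ is then positive, say $d_1$. Take independent uniform unit vectors $u_j\in\mathbb R^{p_j}$ and independent $w_j$ uniform on $[1,2]$. For $t\ge2$, let $Y_j(t)$ be $tw_ju_j$, $t^{w_j/2}u_j$ or $w_ju_j$, according as $d_j$ is positive, zero or negative. The path $Y(t)$ starts in $\{|x|\le4\}$, has bounded speed, and tends to infinity. Its density at time $t$ is at most $Cm(x)/A(t)$, and vanishes unless $t\le\|x_1\|\le2t$.

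Let $h$ be compactly supported, Lipschitz and at least 1 on $\{|x|\le4\}$. Let $\mathcal E(t)$ be the integral of $\|\nabla h\|^2m$ over $\{t\le\|x_1\|\le2t\}$. Then

$$1\le C\int_2^\infty E\|\nabla h(Y(t))\|\,dt\le C\int_2^\infty\Big\{\frac{\mathcal E(t)}{A(t)}\Big\}^{1/2}dt\le C\Big\{\int_2^\infty\frac{\mathcal E(t)}t\,dt\int_2^\infty\frac{t\,dt}{A(t)}\Big\}^{1/2}.$$

Since $\int_2^\infty\mathcal E(t)t^{-1}dt\le\int\|\nabla h\|^2m\,dx$, the function $m$ is not recurrent. ∎

**3. Admissibility of $\eta(X)$ and of related estimators.** We start from functions of the form

$$F(x)=\int_0^1e^{-b\lambda y}g(\lambda)\,d\lambda,\qquad y=\|x\|^2,\tag{3.1}$$

where $b>0$, the function $g\ge0$ is integrable, and $g(\lambda)\asymp\lambda^{a-1}$ near 0 for some $a>0$. If $\lambda^j$ is inserted in the integrand, the integral is $\asymp(1+y)^{-a-j}$. Consequently $F\asymp(1+\|x\|)^{-2a}$, the first and second derivatives of $\log F$ are bounded, and

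$$\nabla\log F=-\frac{r(y)}{y}\,x,\qquad\frac{r(y)}y\asymp\frac1{1+y},\qquad Q_\tau\log F=\frac ry\{\tau r-2(p-2)\}-4r'(y).\tag{3.2}$$

**PROPOSITION 3.1.** *Let $p\ge3$ and $0<\nu<p/2$, and put $\tau=\sigma_0^2/\sigma^2$. The estimator* (1.2) *is generalized Bayes at variance $\sigma^2$ if and only if $\tau$ is an integer. It is admissible there if and only if, in addition, $\tau(p-2\nu)\ge p-2$. The inequality $\tau(p-2\nu)\le2(p-2)$ is necessary for minimaxity, and is sufficient when $\nu\ge1$.*

PROOF. Take $\sigma_0=1$. Then $\eta=\nabla\psi$ with $e^{\psi}=M(\nu,p/2,y/2)$. By the integral formula for $M$, the function $e^f$ has the form (3.1) with $b=\frac12$ and $g$ proportional to $\lambda^{p/2-\nu-1}(1-\lambda)^{\nu-1}$. It is thus a mixture at precision 1, so $B(\eta)$ contains all positive integers, and

$$e^{f(x)}\asymp(1+\|x\|)^{2\nu-p}.\tag{3.3}$$

By (3.3), Lemma 2.1 applies. The zeros of $M(\nu,p/2,z^2/2)$ are simple, because $M$ equals 1 at the origin and satisfies a second order linear differential equation with no other finite singular point. So $\rho=1$, and $B(\eta)$ contains only integers.

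The assertion on admissibility follows from Brown's theorem, (2.1) and (3.3). The necessary condition for minimaxity follows from Lemma 2.2 and (3.3). Finally, equation (2.12) of [1] gives

$$r(y)=(p-2\nu)\Big\{1-\frac{M(\nu-1,p/2,y/2)}{M(\nu,p/2,y/2)}\Big\}.$$

For $\nu\ge1$, the ratios $(\nu-1)_n/(\nu)_n$ of corresponding coefficients in the two series are nonnegative and non-increasing. The ratio of the series is then non-increasing in $y$ ([1], Lemma 2.1). So $r$ is non-decreasing with $0\le r\le p-2\nu$, and sufficiency follows from (2.3) and (3.2). ∎

In particular, each of Alam's estimators has both properties at $\sigma_0^2$ only. The estimator with $\nu=1$, which comes from Stein's harmonic prior, has both at exactly two variances, $\sigma_0^2$ and $\sigma_0^2/2$.

The argument also applies to the estimators of Maruyama [11], which dominate the James–Stein estimator and correspond to

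$$f(x)=\alpha^{-1}\log\int_0^1\lambda^{\alpha(p/2-1)-1}e^{-\alpha\lambda y/2}\,d\lambda.$$

Their admissibility for $\alpha>1$ was left open there. The integral is again a multiple of a Kummer function, and we find $B(\delta)=\{\alpha,2\alpha,\dots\}$. So they are inadmissible at unit variance for every $\alpha>1$.

*Proof of sufficiency in Theorem 1.4.* For each $j$, choose a common integer multiple $\sigma_j^2$ of the numbers $v_j(\Sigma)$ such that $N_j=\sigma_j^2/\underline v_j\ge2$. On $E_j$ use (1.2) in dimension $p_j$, with $\sigma_0=\sigma_j$ and

$$\nu=\frac{p_j}2-\frac{p_j-2}{N_j}\ge1.$$

On the remaining coordinates use the identity. By Proposition 3.1, every component is minimax and generalized Bayes at every $\Sigma\in\mathcal C$. The same is then true of the whole estimator $\delta$, and $\delta(x)-x$ is bounded. By (3.3), its mixture at $\Sigma$ is $\asymp\prod_j(1+\|x_j\|)^{d_j(\Sigma)-p_j}$. This is recurrent under (1.6), by Lemma 2.3, and Brown's theorem gives admissibility. ∎

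For the other constructions we need a function for which the minimax inequality holds with some room to spare. For $a>0$ let

$$F_0(x)=\int_0^1\lambda^{a-1}(1-\lambda^{1/2})\,e^{-\lambda y/4}\,d\lambda,\qquad f_0=\log F_0.\tag{3.4}$$

This is a mixture at precision $\frac12$. Integration by parts gives

$$2a-r(y)=\frac1{F_0}\int_0^1\lambda^{a-1/2}e^{-\lambda y/4}\,d\lambda\ \asymp\ (1+\|x\|)^{-1}.$$

The middle expression is the mean of the increasing function $\lambda^{1/2}/(1-\lambda^{1/2})$ under the density proportional to the integrand of (3.4). It decreases in $y$, by the monotone likelihood ratio of these densities. Thus $r'\ge0$, and (3.2) yields

$$Q_Nf_0\le-c\,(1+\|x\|)^{-3}\qquad\text{if }p\ge3\text{ and }a=(p-2)/N.\tag{3.5}$$

**PROPOSITION 3.2.** *Let $p\ge1$ and $a>0$, and let $S$ be a numerical semigroup. There is a smooth $f$, with bounded first and second derivatives, such that $e^f\asymp(1+\|x\|)^{-2a}$ and $\delta=x+\nabla f$ has $B(\delta)=S$. If $p\ge3$ and $a=(p-2)/N$, it can be chosen with $Q_Nf\le0$.*

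PROOF. We construct a signed density $\mu$ whose convolution power $\mu^{*n}$ is nonnegative exactly when $n\in S$.

Let $n_1,\dots,n_q$ generate $S$, and call the finitely many positive integers outside $S$ *gaps*. Let $n_0$ exceed all the generators and gaps. Take real numbers $\alpha_1,\dots,\alpha_q$ linearly independent over the rationals, and put

$$A=\{\alpha_i,\ (1-n_i)\alpha_i:\ 1\le i\le q\}.$$

A sum of elements of $A$ vanishes exactly when, for each $i$, it contains $n_i-1$ copies of $\alpha_i$ for every copy of $(1-n_i)\alpha_i$. So some sum of $n\ge1$ elements of $A$ vanishes if and only if $n\in S$.

Let $G_v$ be the $N(0,vI)$ density and $e_1$ the first coordinate vector. In this proof $x_1$ and $\theta_1$ denote first coordinates. The function $e^{y/2}F_0$ is the Laplace transform of a bounded integrable function $\mu_0$, which is a positive mixture of the $G_v$ with $\frac12\le v\le1$. For $0<\gamma\le\epsilon$, $0<v\le\frac12$ and $\omega>0$, define

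$$\kappa(\theta)=\mu_0(\theta)+\epsilon\sum_{\alpha\in A}G_v(\theta-\alpha e_1)+\gamma G_v(\theta),\qquad\mu(\theta)=\kappa(\theta)+\tfrac12\epsilon\,G_v(\theta)\cos\omega\theta_1.$$

The Laplace transform of $\mu$ is $e^{y/2}F$, where

$$F=F_0+e^{-(1-v)y/2}\Big\{\gamma+\epsilon\sum_{\alpha\in A}e^{\alpha x_1}+\tfrac12\epsilon\,e^{-v\omega^2/2}\cos(v\omega x_1)\Big\}.\tag{3.6}$$

The difference $F-F_0$ and its derivatives of the first two orders are bounded by $C\epsilon e^{-y/5}$, uniformly in $\gamma,v,\omega$. For small $\epsilon$, therefore, $F$ is positive, and $\log(F/F_0)$ and its derivatives of the first two orders are bounded by $C\epsilon e^{-y/6}$. In view of (3.5), we can fix $\epsilon$ so that, for all $\gamma,v,\omega$, the function $f=\log F$ has every required property except possibly $B(\delta)=S$.

To expand $\mu^{*n}$, write the cosine as a sum of two exponentials. Each term is a positive mixture of convolutions of $n$ functions $G_{v_j}(\theta-t_je_1)e^{i\omega_j\theta_1}$, with $t_j$ real, $v_j\ge v$ and $\omega_j\in\{0,\omega,-\omega\}$. Conditioning independent normal vectors on their sum shows that the modulus of such a convolution equals the convolution without the oscillating factors, multiplied by

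$$\exp\Big\{-\tfrac12\sum_jv_j(\omega_j-\bar\omega)^2\Big\},\qquad\bar\omega=\frac{\sum v_j\omega_j}{\sum v_j}.$$

This multiplier is at most $e^{-v\omega^2/4}$ unless all the $\omega_j$ are equal. Since $G_v\le\kappa/\gamma$, we obtain

$$\big|\mu^{*n}-\kappa^{*n}-2(\epsilon/4)^nG_{nv}\cos\omega\theta_1\big|\le e^{-v\omega^2/4}\Big(1+\frac\epsilon{2\gamma}\Big)^n\kappa^{*n}.\tag{3.7}$$

Let $n$ be a gap, and expand $\kappa^{*n}(0)/G_{nv}(0)$. The terms containing $\mu_0$ tend to 0 with $v$, because their numerators stay bounded. The terms formed only from $A$ also tend to 0, because their centres are not at the origin. The remaining terms total at most $C\gamma$. We can thus choose $\gamma_0\le\epsilon$, and then $v$, so that for every gap $n$ and every $\gamma\le\gamma_0$,

$$\kappa^{*n}<(\epsilon/4)^nG_{nv}$$

on a fixed neighbourhood of the origin. Next choose $\omega$ so large that $\pi e_1/\omega$ lies in this neighbourhood and $e^{-v\omega^2/4}(1+\epsilon/\gamma_0)^{n_0}\le\frac12$.

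Let $\gamma_0/2\le\gamma\le\gamma_0$. If $n$ is a gap, (3.7) shows that $\mu^{*n}(\pi e_1/\omega)<0$. If $n$ is a generator, then $\kappa^{*n}\ge\epsilon^nG_{nv}$, and (3.7) gives

$$\mu^{*n}\ge\{\tfrac12\epsilon^n-2(\epsilon/4)^n\}\,G_{nv}\ge0.$$

Now $e^{n\psi}$ is the Laplace transform of the continuous function $\mu^{*n}$. By (2.2), the uniqueness of Laplace transforms and closure under addition, the integers in $B(\delta)$ are exactly the elements of $S$.

It remains to exclude precisions which are not integers. By (3.6),

$$e^{\psi(ze_1)}=e^{vz^2/2}\{\gamma+J(z)\},$$

where $J$ is a nonconstant entire function not depending on $\gamma$. It has at most countably many critical values, so $\gamma$ can be chosen in $[\gamma_0/2,\gamma_0]$ to make all zeros of $\gamma+J$ simple. Since $\psi(se_1)=s^2/2-2a\log|s|+O(1)$ for large $|s|$, Lemma 2.1 applies with $\rho=1$. Hence $B(\delta)=S$. ∎

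*Completion of the proofs of Theorems 1.1 and 1.2.* For the converse in Theorem 1.1, rescale so that $\tau_0=1$ and take $a=p$ in Proposition 3.2. The risk is bounded at each variance because $\nabla f$ is bounded. By (2.1), $e^{nf}$ is recurrent for every $n\in S$. Brown's theorem shows that $\delta$ is admissible exactly on $S$.

In Theorem 1.2, (ii) clearly implies (i), so it remains to derive (ii) from (iii). Rescale so that the precisions form the set $T$, and let $S$ be the numerical semigroup generated by $T$. A sum of two or more elements of $T$ is at least $2\min T\ge N$, so $S\cap(0,N]=T$. Apply Proposition 3.2 with $a=(p-2)/N$. By (2.3) and Lemma 2.2, the estimator is minimax at precision $\tau$ exactly when $\tau\le N$. By Brown's theorem and (2.1), it is admissible exactly when $\tau\in S$ and $\tau\ge N/2$. It therefore has both properties exactly on $T$. ∎

*Proof of* (1.4). Again let the precisions form the set $T$, so that $T\subset[N/2,N]$. Unprimed constants in this proof depend only on $p$.

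Let $U_0$ be the Newtonian potential of $(1+\|x\|^2)^{-(p+1)/2}$, which is positive and bounded. Let $\chi$ be a radial Schwartz probability density whose Fourier transform vanishes outside the unit ball, and put $U=U_0*\chi$. Then $U$ is positive and radial, and it is bounded together with its derivatives. Moreover

$$-\Delta U\asymp(1+\|x\|)^{-p-1},\qquad\|\nabla U\|\le C(1+\|x\|)^{1-p},$$

the second bound following from the divergence theorem. Since $2p-2\ge p+1$, we have $\|\nabla U\|^2\le-C\Delta U$. Define

$$W^2=\tfrac12\log(1+N),\qquad F_1(x)=1+\frac\epsilon N\,U(Wx),\qquad f_1=\log F_1.$$

Let $\chi^\sharp$ have Fourier transform $e^{W^2\|t\|^2}\hat\chi(t)$. This transform is supported in the unit ball, and its derivatives up to order $p+1$ are bounded by $Ce^{2W^2}$. So $\int|\chi^\sharp|\le C(1+N)$. Now $F_1$ is the convolution of the $N(0,2I)$ density with

$$1+\frac\epsilon N\,(U_0*\chi^\sharp)(Wx),$$

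and this function is positive if $\epsilon=\epsilon(p)$ is small. Hence $F_1$ is a mixture at precision $\frac12$. Since $1\le F_1\le C$, we also have, for small $\epsilon$,

$$Q_Nf_1(x)\le\frac{\epsilon W^2}{NF_1(x)}\big\{2\Delta U+\epsilon\|\nabla U\|^2\big\}(Wx)\le-c\,\frac{W^2}N\,(1+W\|x\|)^{-p-1}.\tag{3.8}$$

To obtain admissibility we add a slowly varying term. Take $a=(p-2)/N$ in (3.4), and for $\Lambda\ge1$ put

$$f_\Lambda(x)=f_0(x/\Lambda),\qquad f=f_1+f_\Lambda,\qquad\delta(x)=x+\nabla f(x).$$

Then $e^f$ is a product of two mixtures at precision $\frac12$, so $B(\delta)$ contains all positive integers. Also $e^f\le C'(1+\|x\|)^{-2a}$ for each fixed $\Lambda$, and the first two derivatives of $f$ are bounded. By (2.1) and Brown's theorem, $\delta$ is admissible at every precision in $T$.

We have $Q_Nf=Q_Nf_1+Q_Nf_\Lambda+2N\,\nabla f_1'\nabla f_\Lambda$. By (3.2), (3.5) and the bound on $\nabla U$,

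$$Q_Nf_\Lambda\le-\frac{c'\Lambda}{(\Lambda+\|x\|)^3},\qquad2N|\nabla f_1'\nabla f_\Lambda|\le\frac{C'}{(1+\|x\|)(\Lambda+\|x\|)^2},$$

where now $c'$ and $C'$ depend on $p$ and $N$ but not on $\Lambda$. The ratio of the cross term to $|Q_Nf_\Lambda|$ is at most $(C'/c')\{(1+\|x\|)^{-1}+\Lambda^{-1}\}$. This is at most 1 when both $\|x\|$ and $\Lambda$ are at least $2C'/c'$. On the ball $\|x\|\le2C'/c'$ the cross term is at most $C'\Lambda^{-2}$, which is less than $\frac12|Q_Nf_1|$ for large $\Lambda$. For such $\Lambda$ and every $n\in T$,

$$Q_nf\le Q_Nf\le\tfrac12Q_Nf_1<0.$$

So $\delta$ is minimax at each precision $n\in T$. Finally, $W^2\le N/2\le n$, so at $\xi=0$ the event $W\|X\|\le1$ has probability at least $P(\chi_p^2\le1)$. By (2.3) and (3.8), $p-R(0)\ge cW^2/N$. This is (1.4), and Theorem 1.3 is proved. ∎
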